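# Connected Regions Under the Cubic Law: Their Sizes and Their Nesting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Some segmentation priors give a connected region $R$ the weight $1/|R|^2$, on the ground that object sizes follow a cubic law. But objects hide one another, and they merge when they share a label. In this paper, we determine the law of the connected regions in the dead leaves model made of independently labeled discs with radius density $r^{-3}$ on $[1,N]$, observed on the pixel lattice. For $K\ge2$ equiprobable labels and $N\to\infty$, the inverse-square law holds near each area $N^{2(1-u)}$, $0<u<1$, with an extra factor $(1-1/K)u^{-1/K}$. This factor moves the median area of the region of a pixel by a power of $N$. We also obtain the probability that a region reaches a given distance $o(N)$, and a Poisson description of the regions that enclose a pixel within that distance. In a window of radius $N/\log N$, there are about $(1-1/K)\log\log N$ of them.**

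***Index Terms*—Connected regions, cubic law, dead leaves model, global constraint, image segmentation, multiscale percolation, records.**

## I. Introduction

THE sizes of the regions of a natural image spread over many scales, and a prior for segmentation should reflect this fact. In [1], Destrempes, Angers, and Mignotte add to a Potts prior a global constraint that gives the weight $1/|R|^2$ to each 8-connected region $R$ of a field with at most $K$ labels. This weight is attributed to the cubic law of object sizes of Lee, Mumford, and Huang [2]. Exponents close to 2 were measured in [3] for the connected components of quantized photographs.

A density $r^{-3}$ for the radius of an object is indeed a density $1/|R|^2$ for its area. However, a region is not an object. A large object is pierced and cut by smaller ones at every scale. Furthermore, it touches a great many objects with its own label, and these contacts could chain into much larger regions. We therefore ask which law the connected regions follow when the objects follow the cubic law.

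The setting of [2] is Matheron's dead leaves model. In [4], the probability that given compact sets lie in distinct visible parts is computed, and [5] gives the joint law of the image at finitely many points. In [6], the cutoffs on the object sizes are removed, and the limit is studied through its finite-dimensional distributions and its regularity. In [7], the mean number of connected cells in the plane is obtained when no object can fit inside another. To our knowledge, the size law of the connected regions under the cubic law has not been derived.

The merging of objects has been studied as confetti percolation. With two labels, the critical proportion is $1/2$ for equal squares [8] and equal discs [9], and random radii are treated in [10]. These results concern distances much larger than a typical object. In this paper, we work between the smallest and the largest objects, where the cubic law is meant to apply.

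Our method is to reduce connectivity to the records of the depths of the objects that cover a single pixel. The other objects are controlled by a renormalization argument of the kind used in fractal and multiscale percolation [11]–[13]. The facts on records and scale-invariant Poisson processes are classical [14].

For disc-shaped objects with independent labels, we obtain: 1) the asymptotic number of regions at each intermediate scale of area, with its constant; 2) the probability that a region reaches a given distance, with a uniform relative error; and 3) the joint law of the scales of the nested regions around a pixel, for equiprobable labels.

Section II defines the model, and Section III states the results. Section IV returns to the global constraint. The proofs occupy the two Appendices.

## II. The Occlusion Model

### A. Random Field Considered

Let $N>1$ and $n=\log N$. We fix $K\ge 2$ labels, with positive probabilities $p_1,\dots,p_K$. A *leaf* $L=(z,r,t,c)$ is a closed disc $B(z,r)$, with a depth $t>0$ and a label $c$. The leaves form a Poisson process $\Phi$ with intensity

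$$\Pi(dL)=\pi^{-1}\,dz\;r^{-3}dr\;dt\;p_c,\qquad z\in\mathbb R^2,\quad 1\le r\le N. \tag{1}$$

The *top leaf* at a pixel $s\in\mathbb Z^2$ is the least deep leaf that contains $s$, and $X_s$ is its label. As in [1], a *region* is an 8-connected component of pixels with equal labels. We denote by $R(s)$ the region of $s$, and we write $B(\rho)=B(0,\rho)$. A region *encloses* $s$ if it meets every 4-path from $s$ to infinity.

Throughout, $c$ is a fixed label, $p=p_c$, and $q=1-p$. The mean number per pixel of regions with label $c$ and area in $[a,a')$ is

$$\nu_c(a,a')=E\big[\,|R(0)|^{-1};\ X_0=c,\ a\le |R(0)|<a'\,\big].$$

### B. Records and Roots

The *level* of a leaf is $\sigma=\log(N/r)$. By (1), the pairs $(\sigma,t)$ of the leaves containing $s$ form a Poisson process of unit rate on $[0,n]\times(0,\infty)$.

Let $T_s(\rho)$ be the least deep leaf among those that contain $s$ and have radius at least $\rho$. The leaves $T_s(\rho)$ are the *records* at $s$, and the smallest one is the top leaf. A record is a *root* if its label differs from that of the next larger record. We denote by $L_s^*$ the smallest root at $s$, and we write $T=T_0$.

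The level of the top leaf is uniform on $(0,n)$. Given the level $\sigma$ of a record, that of the next larger one is uniform on $(0,\sigma)$. Thus, the levels of the records form a Poisson process of intensity $d\sigma/\sigma$ on $(0,n]$, with independent labels.

Among $i$ leaves taken by decreasing radius, the $h$th is a record with probability $1/h$, independently of the others. So all the records have label $c$ with probability $g_i=\prod_{h\le i}(1-q/h)\asymp(1+i)^{-q}$. Set $\phi(v)=E[g_I]$, where $I$ is Poisson with mean $v$. Then $\phi(tw)$ is the same probability for the leaves containing $s$ whose depth is less than $t$ and whose level lies in a given interval of length $w$. Jensen's inequality, the bound $E[(1+I)^{-1}]\le 1/v$, and the identity $\phi'(v)=E[g_{I+1}-g_I]$ give

$$\phi(v)\asymp(1+v)^{-q},\qquad -\phi\le\phi'\le0. \tag{2}$$

Computing in two ways the probability that all records of level greater than $\sigma$ have label $c$, we obtain

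$$\int_0^\infty \sigma e^{-\sigma t}\,\phi(t(n-\sigma))\,dt=(\sigma/n)^q. \tag{3}$$

## III. Laws of the Connected Regions

### A. Areas

*Theorem 1:* Fix $0<u<1$ and $\kappa>1$, and let $a=N^{2(1-u)+o(1)}$. As $N\to\infty$,

$$P\big(a\le|R(0)|<\kappa a\mid X_0=c\big)\sim q\,u^{-p}\,\frac{\log\kappa}{\log N^2} \tag{4}$$

$$\nu_c(a,\kappa a)\sim\frac{p\,q\,u^{-p}}{\log N^2}\int_a^{\kappa a}\frac{dv}{v^2}. \tag{5}$$

*Corollary 1:* Given $X_0=c$, the variable $\log(N^2/|R(0)|)/\log N^2$ converges in law to the density $qu^{-p}$ on $(0,1)$.

*Proof:* Since (4) holds for every admissible sequence $a$, it is uniform for $u$ in compact subsets of $(0,1)$. We sum it over consecutive intervals of areas, and note that $qu^{-p}$ has total mass 1. ■

### B. Extent

*Theorem 2:* There is a constant $C$, depending only on $p$, such that for $1\le\rho\le N/e^2$ and $m=\log(N/\rho)$,

$$\left|\,\frac{P\big(R(0)\not\subset B(\rho)\mid X_0=c\big)}{(m/n)^{1-p}}-1\right|\le C\,\frac{\log^2m}{m}. \tag{6}$$

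In particular, for each sufficiently small fixed $\varepsilon>0$, the region of a pixel with label $c$ reaches the distance $\varepsilon N$ with probability of exact order $(\log N)^{-(1-p)}$. Also, the probability of lying in an infinite region with label $c$ is $O((\log N)^{-(1-p)})$. It tends to 0 for every fixed $p<1$, however far $p$ is above $1/2$.

### C. Nesting

*Theorem 3:* Assume that the labels are equiprobable, and set $\theta=1-1/K$. Let $1\le\rho\le N/e^2$ and $m=\log(N/\rho)$. The levels $\sigma_1>\sigma_2>\cdots$ of the roots at the origin form a Poisson process of intensity $\theta\,d\sigma/\sigma$ on $(0,n]$. With probability at least $1-C\log^2m/m$, where $C$ is absolute, the regions contained in $B(\rho)$ that enclose the origin are in bijection with the points $\sigma_i>m$, and the corresponding region $R_i$ satisfies

$$\tfrac12Ne^{-\sigma_i}\le\operatorname{diam}R_i\le8Ne^{-\sigma_i}. \tag{7}$$

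*Corollary 2:* In Theorem 3, take $\rho=N/\log N$, and let $D$ be the number of these regions. As $N\to\infty$, the variable

$$\frac{D-\theta\log\log N}{\sqrt{\theta\log\log N}}$$

is asymptotically standard normal. Furthermore, the variables $\log(\operatorname{diam}R_i)/\log N$ converge in finite-dimensional distributions to $1-\prod_{h\le i}(1-W_h)$, where the $W_h$ are independent $\mathrm{Beta}(1,\theta)$ variables.

*Proof:* The number of points $\sigma_i>m$ is Poisson with mean $\theta(\log n-\log\log n)$. With $\sigma_0=n$, the ratios $\sigma_i/\sigma_{i-1}$ are independent $\mathrm{Beta}(\theta,1)$ variables. ■

Thus, the nested regions divide the logarithmic scale of sizes by the stick-breaking rule of a Dirichlet process with parameter $1-1/K$.

## IV. Consequences for the Global Constraint

Take equiprobable labels. Summing (5) over the labels, we find that the exponent 2 used in [1] is correct for every $K\ge2$, at all intermediate scales. In that range, the cost of a region suggested by (5) is

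$$2\log|R|+\frac1K\log\log\frac{N^2}{|R|}$$

up to a term independent of $R$. This is a statement about mean counts, and it does not assert that the sizes of different regions are independent.

The second term varies slowly, but its effect accumulates over the scales. Under a pure inverse-square law on $[1,N^2]$, the region of a pixel has median area $N^{1+o(1)}$. By Corollary 1, the true median is $N^{\gamma+o(1)}$, with

$$\gamma=2\big(1-2^{-K/(K-1)}\big).$$

We get $\gamma=1.5$ for $K=2$, and $\gamma\approx1.29$ for $K=3$. For the maximal value $K=40$ used in [1], we get $\gamma\approx1.02$.

## V. Conclusion

We have derived the areas, the extent, and the nesting of the connected regions generated by the cubic law. Occlusion and merging preserve the inverse-square law locally, while the number of labels governs how the pixels are shared among the scales. The results are proved for discs with independent labels. They are asymptotic, and the constants in the proofs are too large to give numerical guarantees at usual image sizes. Other shapes, and a comparison with segmented photographs, are left open.

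## Appendix I

In this Appendix, we show that the regions around the origin are read off from the roots. We use three standard facts on the square lattice.

- An 8-path that goes from the inside to the outside of a 4-circuit meets it.
- If the pixels of a wide annulus are split into two classes, then either a 4-circuit of the first class goes around the hole, or an 8-path of the second class crosses the annulus. The same holds with circuit and crossing exchanged. We call this *duality*.
- The *exterior boundary* of a finite 8-connected set is 4-connected [16], [17]. It consists of the pixels that are 8-adjacent to the set and lie in the infinite 4-component of its complement.

### A. Central Leaves and Obstacles

Let $M=10^{17}$, and let $m_0$ be a sufficiently large absolute constant. Set

$$\lambda(\rho)=\frac{4\log m}{m},\qquad m=\max\{m_0,\log(N/\rho)\}.$$

This function is continuous and nondecreasing, and $\lambda(\rho')\le\lambda(\rho)(1+\log(\rho'/\rho))$ for $\rho'\ge\rho$. Put $\rho_j=Ne^{-j}$ and $\lambda_j=\lambda(\rho_j)$. For an integer $m_0\le j\le n$, the interval $[\rho_{j+1},\rho_j]$ is called *band* $j$.

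A leaf with $t\le\lambda(|z|+r)$ is *central* if $|z|\le Mr$, and is an *obstacle* otherwise. An obstacle that contains a point $w$ has radius at most $|w|/(M-1)$. A pixel is *clear* if it lies in no obstacle. A *cluster* is an 8-connected component of the other pixels.

Let $d$ denote the distance from the origin to the boundary of a leaf. The *span* of a central leaf is the interval $[d/100,\,100Mr]$. If the leaf contains the origin, its span contains $r$. A radius is *free* if it lies in no span.

Let $\mathcal C_j$ be the set of central leaves whose span meets band $j$. These have $d\le100\rho_j$ and $r\ge\rho_j/(300M)$. For a given $r$, their centers fill an area at most $Cr\rho_j$. Hence, for $0\le\eta<1$,

$$\int_{\mathcal C_j}t^{-\eta}\,d\Pi\le C_\eta\int_{\rho_j/(300M)}^\infty\frac{\rho_j}{r^2}\,\lambda(2Mr)^{1-\eta}\,dr\le C_\eta\lambda_j^{1-\eta}. \tag{8}$$

Let $F_0$ be the event that some radius in $[0,M]$ is not free. The same computation gives $P(F_0)\le C\lambda(1)$.

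### B. Control of the Obstacles

Set $\ell_k=10^{8k}$, and call the points of $\ell_k\mathbb Z^2$ the *$k$-sites*. For $k\le0$, all sites are good. For $k\ge1$, a $k$-site $y$ is *bad* in either of the following cases, and good otherwise:

- an obstacle with radius in $[\ell_{k-1},\ell_k)$ has its center in $B(y,10\ell_k)$;
- $B(y,9\ell_k)$ contains two bad $(k-1)$-sites more than $20\ell_{k-1}$ apart.

The state of $y$ depends only on the obstacles of radius less than $\ell_k$ centered in $B(y,10\ell_k)$. So $k$-sites more than $20\ell_k$ apart are independent. If all leaves of depth at most $\lambda$ were obstacles, the probability $b_k$ of being bad would satisfy $b_0=0$ and $b_k\le C_1\lambda+C_1b_{k-1}^2$. Therefore,

$$b_k\le2C_1\lambda\quad\text{for all }k,\text{ provided that }4C_1^2\lambda\le1. \tag{9}$$

We choose $m_0$ so that this condition holds for all values of $\lambda(\cdot)$.

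*Lemma 1:* Let $k\ge1$, and let $s$ be a pixel within $\ell_k$ of a good $k$-site. If all obstacles meeting $B(s,\ell_k)$ have radius less than $\ell_k$, then the cluster of $s$, if any, has diameter less than $100\ell_{k-1}$.

*Proof:* Since the site is good, these obstacles have radius less than $\ell_{k-1}$. For $k=1$, there are none. For $k\ge2$, a larger cluster would contain a pixel $s'$ with $50\ell_{k-1}\le|s-s'|\le52\ell_{k-1}$. By induction, the $(k-1)$-sites nearest to $s$ and to $s'$ would both be bad. Then the $k$-site would be bad. ■

Define $k(j)$ by $\ell_{k(j)+1}\le\rho_j<\ell_{k(j)+2}$. Every obstacle meeting $B(3\rho_j)$ has radius less than $\ell_{k(j)}$. Let $E_j$ be the union of the following events:

- (a) no leaf of depth at most $\lambda_{j+1}$ contains $B(\rho_j)$;
- (b) at least two leaves belong to $\mathcal C_j$;
- (c) $B(2\rho_j)$ contains two bad $k(j)$-sites more than $20\ell_{k(j)}$ apart.

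The leaves in (a) have intensity $\lambda_{j+1}\int_{\rho_j}^N(1-\rho_j/r)^2dr/r\ge\lambda_{j+1}(j-2)$. So (a) has probability at most $j^{-3}$. Using (8) for (b), and (9) with $\lambda=\lambda(3\rho_j)$ for (c), we obtain

$$P(E_j)\le C\lambda_j^2. \tag{10}$$

A radius in $[1,Ne^{-m_0-1}]$ is *regular* if $E_j$ fails for each band $j$ that contains it.

*Lemma 2:* Let $\rho'$ be a regular radius in band $j$.

1) The record $T(\rho')$ has depth at most $\lambda(\rho')$, and hence is central.
2) The top leaf at a clear pixel with $|s|=\rho'$ is central.
3) A cluster that meets $B(\rho_j)$ has diameter less than $100\ell_{k(j)}\le10^{-5}\rho'$.

*Proof:* The first two claims follow from the failure of (a). For the third, let $k=k(j)$. If $k\le0$, there is no such cluster. Otherwise, a larger cluster would contain a pixel $s\in B(\rho_j)$ and a pixel $s'$ with $50\ell_k\le|s-s'|\le52\ell_k$. By Lemma 1, their nearest $k$-sites would be bad, and (c) would occur. ■

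*Lemma 3:* Let $M\le\rho'\le\rho''$. Assume that all radii in $[\rho',\rho'']$ are free, and all radii in $[\rho'/10,10\rho'']$ are regular. Then each clear pixel with $\rho'/10\le|s|\le10\rho''$ has top leaf $T(\rho')$.

*Proof:* The top leaf and $T(\rho')$ are both central, and both satisfy $100Mr\ge\rho'$. So their spans lie above $\rho''$, and both contain $B(100\rho'')$. Hence, each is at most as deep as the other. ■

### C. Regions and Roots

For $M\le\rho\le Ne^{-m_0-4}$, let $G(\rho)$ be the event that $F_0$ fails, $\rho$ is free, and all radii in $[1,10\rho]$ are regular. By (8) and (10),

$$P(G(\rho)^c)\le C\,\frac{\log^2m}{m},\qquad m=\log(N/\rho). \tag{11}$$

*Proposition 1:* On $G(\rho)$, let $B(z_i,r_i)$, $1\le i\le v$, be the roots at the origin with radii $r_1<\dots<r_v<\rho$. Then $100Mr_i<\rho$, and the following hold.

1) Exactly one region $R_i$ meets both $B(z_i,r_i/5)$ and the complement of $B(z_i,4r_i/5)$. It is contained in $B(4r_i)$, so that $r_i/2\le\operatorname{diam}R_i\le8r_i$.
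2) The regions $R_1,\dots,R_v$ are distinct. They are exactly the regions contained in $B(\rho)$ that enclose the origin.
3) If $v\ge1$, then $R(0)=R_1$. If $v=0$, then $R(0)\not\subset B(\rho)$.

*Proof: Step 1 (labels of the clear pixels).* The spans that meet $[0,\rho]$ lie in $(M,\rho)$, and they are disjoint since (b) fails. Let $L$ be a central leaf with such a span $[\alpha,\beta]$, and put $L^+=T(\beta)$.

A central leaf whose span lies below $\alpha$ is contained in $B(\alpha/10)$. One whose span lies above $\beta$ either contains or misses $B(100\beta)$. By Lemma 2, we obtain the following property.

(∗) At a clear pixel with $\alpha/2\le|s|\le2\beta$, the top leaf is $L$ if $s\in L$ and $L$ is less deep than $L^+$. Otherwise, it is $L^+$.

No record other than $L$ has its radius in $[\alpha,\beta]$, because such a record is central and its span contains its radius. If $L$ contains the origin, it is a record exactly when it is less deep than $L^+$, and then $L^+$ is the next record. Thus, as $\rho'$ runs through the free radii, the label of $T(\rho')$ changes exactly at the spans of the roots.

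Finally, every central leaf has $d>100M$. So all clear pixels of $B(10M)$ have the top leaf $T(M)=T(1)$.

*Step 2 (a crossing point on each root).* Let $L=B(z,r)$ be one of the roots. We find $b\in\partial L$, with $(b-z)\cdot z\ge0$, such that all pixels of $B(b,1000)$ are clear and

$$\operatorname{diam}(\text{cluster of }s)\le|s-b|/25\qquad\text{for }s\in B(10\rho). \tag{12}$$

Let band $j$ contain $4r$, and put $k=k(j)\ge1$ and $\Delta=10^4$. We choose points $b_k,\dots,b_1$ on the half-circle $(b-z)\cdot z\ge0$, such that all $i$-sites within $2\Delta\ell_i$ of $b_i$ are good.

The two ends of the half-circle are at least $10^7\ell_k$ apart. Since (c) fails, one of them can serve as $b_k$. Given $b_i$ with $i\ge2$, its nearest $i$-site is good. So the bad $(i-1)$-sites within $8\ell_i$ of $b_i$ are within $20\ell_{i-1}$ of one another. Hence, either $b_i$ itself or a point of the half-circle at distance $\ell_i$ from it can serve as $b_{i-1}$. Put $b=b_1$. Then all $i$-sites within $\Delta\ell_i$ of $b$ are good, for $1\le i\le k$.

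An obstacle meeting $B(b,\Delta\ell_i/2)$ has radius less than $\ell_{i-1}$. Otherwise, its radius would lie in $[\ell_{h-1},\ell_h)$ with $i\le h\le k$, and it would make an $h$-site within $\Delta\ell_h$ of $b$ bad. In particular, all pixels of $B(b,\Delta\ell_1/2)$ are clear.

If $\Delta\ell_{i-1}/4<|s-b|\le\Delta\ell_i/4$ with $2\le i\le k$, Lemma 1 bounds the diameter in (12) by $100\ell_{i-1}$, as required. If $|s-b|>\Delta\ell_k/4$ and $|s|\le\rho_j$, Lemma 2 bounds it by $100\ell_k$. If $|s|>\rho_j$, then $|s-b|\ge|s|/2$, and Lemma 2 bounds it by $10^{-5}|s|$. This proves (12).

*Step 3 (a path from the origin).* We draw a curve from the origin to the circle of radius $2\rho$, along which $|w|$ is nondecreasing. It crosses the span of each central leaf $L$ of Step 1 as follows.

- If $0\notin L$, it follows the ray from the origin opposite to $z$.
- If $0\in L$ and $L$ is not a root, it follows any ray from the origin.
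- If $L$ is a root, it follows the broken line that goes from $0$ to $z$, and then straight through $b$.

At free radii, we join these parts by radial segments and circular arcs. Beyond $\rho$, the curve is radial. The points $b$ divide it into $v+1$ pieces. We assign to piece $i\le v$ the label of the $i$th root, and to the last piece the label of $T(\rho)$.

Let $\mu(w)$ be the distance from $w$ to the set formed by the origin and the points $b$. In the first case above, $\operatorname{dist}(w,L)\ge|w|$. In the third, $\operatorname{dist}(w,\partial L)$ is at least $|w|$ on the segment $[0,z]$, and equals $|w-b|$ afterwards. By Step 1 and Lemma 3, all clear pixels within $\mu(w)/2$ of a point $w$ of a piece therefore have the label of that piece.

Remove the parts of the curve within distance 2 of the points $b$. Follow each remaining piece by a 4-path of pixels at distance less than 1 from it. By Lemma 2 and (12), a cluster met near $w$ lies within $\mu(w)/10$ of $w$, together with its exterior boundary.

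Fill the holes of these clusters, and replace each passage through an outermost filled cluster by a detour along its exterior boundary. If the last endpoint lies in a filled cluster, stop just before entering it. We obtain $v+1$ clear 4-paths, each of constant label. The first starts at the origin, and the last ends outside $B(\rho)$. Let $R_i$ be the region that contains the $i$th path.

The pixels of $B(b,5)$ belong to only two regions. Indeed, let $e$ be the axis unit vector closest in direction to $b-z$. A pixel of $B(b,5)\setminus L$ stays outside $L$ when moved by $e,2e,\dots,20e$, and the whole disc $B(b+20e,5)$ misses $L$. The same argument applies inside $L$, with $-e$. All these pixels are clear, so (∗) gives their labels.

Thus, the paths and the discs $B(b,5)$ form a 4-connected set $W\subset R_1\cup\dots\cup R_{v+1}$, which joins the origin to the complement of $B(\rho)$.

*Step 4 (conclusion).* Let $L=B(z,r)$ be the $i$th root, with span $[\alpha,\beta]$. By Lemma 2 and duality, each annulus used below contains a clear 4-circuit around its hole. The label of this circuit is given by (∗).

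A circuit in $\{3r\le|s|\le4r\}$ has the label of $L^+$. Hence $R_i\subset B(4r)$.

The $i$th piece of the curve passes within $2\alpha\le r/50$ of $z$, and the clusters that it meets have diameter less than $10^{-4}r$. So $R_i$ meets both $B(z,r/5)$ and $B(b,5)$. One of the annuli $\{r/4\le|s-z|\le r/3\}$ and $\{2r/3\le|s-z|\le3r/4\}$ is at distance at least $r/6$ from the origin. It contains a circuit with the label of $L$, and every region as in 1) meets this circuit. This proves 1).

The regions are distinct because $r_{i+1}>100Mr_i$. A circuit in $\{2\alpha\le|s|\le4\alpha\}$ has the label of $L$ and meets $W$. Only the $i$th path visits this annulus, so $R_i$ contains the circuit and encloses the origin. Conversely, a region contained in $B(\rho)$ that encloses the origin meets $W$, and it is not $R_{v+1}$. This proves 2). Claim 3) holds because the first path starts at the origin. ■

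## Appendix II

We now prove the three theorems. We use the Mecke formula [15]: for nonnegative $f$,

$$E\sum_{L\in\Phi}f(L,\Phi)=\int E f(L,\Phi+L)\,\Pi(dL),$$

and likewise for pairs of distinct leaves.

### A. Proof of Theorem 1

We write $\tilde O$ for a bound up to a power of $\log n$, with constants depending on $p$, $u$, and $\kappa$. Put $\rho=n^2\sqrt a$, so that $\lambda(10\rho)=O(\log n/n)$. Let $G_s$ be the event $G(\rho)$ with the origin moved to $s$.

Consider a fixed leaf $L$ such that

$$|z-s|\le Mr,\qquad \frac{\sqrt a}{100Mn}\le r<\frac{\rho}{100M},\qquad \operatorname{dist}(s,\partial L)\ge\frac rn. \tag{13}$$

Seen from $s$, it is not an obstacle. If it is central, its span lies in $(M,\rho)$ and meets $O(\log n)$ bands. So adding $L$ can destroy $G_s$ only if another span meets one of these bands. By (8) and (11),

$$P(\Phi+L\notin G_s)=\tilde O(1/n). \tag{14}$$

*Step 1 (reduction to a root).* Let $Q(\rho')$ be the event that $|R(0)|<\kappa a$, that $R(0)\not\subset B(2\rho')$, and that a 4-circuit of constant label goes around the origin in $\{\rho'/2\le|s|\le\rho'\}$. All pixels of $B(\rho'/10)$ at which the translated event occurs belong to one region. So there are fewer than $\kappa a$ of them, and stationarity gives

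$$P(Q(\rho'))\le Ca/\rho'^2. \tag{15}$$

Let $V$ be the event that some span meets $J=[\sqrt a/n,\,n\sqrt a]$. Suppose first that $V$ fails. Outside an event of probability $\tilde O(n^{-2})$, all radii in $[\sqrt a/(10n),10n\sqrt a]$ are regular. By Lemma 3, the clear pixels of the corresponding annulus have a single label. By duality, they contain a crossing of the annulus, a circuit within $B(\sqrt a/n)$, and a circuit as required in $Q(n\sqrt a)$. If $a\le|R(0)|<\kappa a$, then $R(0)$ meets the first circuit and contains the crossing, so $Q(n\sqrt a)$ occurs. This has probability $O(n^{-2})$.

Next, the central leaves whose span meets $J$ have total intensity $\tilde O(1/n)$. Those with $r\ge\rho/(100M)$ have intensity $\tilde O(n^{-2})$, by the integral in (8). So do the smaller ones with $d<r/n$. The others satisfy (13) with $s=0$. The Mecke formula and (14) give $P(V\setminus G_0)=\tilde O(n^{-2})$.

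Finally, suppose that $G_0$ holds and $a\le|R(0)|<\kappa a$. If no root has radius less than $\rho$, then $Q(\rho/2)$ occurs. Otherwise, Proposition 1 shows that $L_0^*$ has its radius in $\mathcal I=[\sqrt a/10,\,\rho/(100M))$, and its depth is at most $\lambda(\rho)$. Let $\mathcal L$ be the set of leaves with label $c$ that contain the origin and satisfy these two conditions. We have shown that

$$P(X_0=c,\ a\le|R(0)|<\kappa a)=\int_{\mathcal L}P_L\big(L_0^*=L,\ a\le|R(0)|<\kappa a\big)\,\Pi(dL)+\tilde O(n^{-2}) \tag{16}$$

where $P_L$ is the law of $\Phi+L$. Note that $\Pi(\mathcal L)=\tilde O(1/n)$, and that the leaves of $\mathcal L$ with $d<r/n$ have intensity $\tilde O(n^{-2})$.

*Step 2 (area of the region of a root).* Fix $L\in\mathcal L$ with $d\ge r/n$. Let $S$ be the set of pixels $s\in L$ at which all records, among the leaves of radius less than $r$ and depth less than $t$, have label $c$. Each pixel of $L$ belongs to $S$ with probability $\phi(t\log r)$. The event $L_0^*=L$ means that $L$ is a root at the origin and $0\in S$. Hence

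$$P_L(L_0^*=L)=q\,e^{-t\log(N/r)}\,\phi(t\log r). \tag{17}$$

Assume that $G_0$ holds and $L_0^*=L$, so that $R(0)\subset B(4r)$. We claim that a pixel $s\in B(4r)$ for which $G_s$ holds lies in $R(0)$ if and only if it lies in $S$.

Let $s\in S$. The leaf $L^+$ contains $s$. Its depth is at most $\lambda(r)$, by Lemma 2 applied just above $r$. So any leaf that contains $s$, is larger than $L$, and is less deep than $L^+$ would be central. Its span would lie above that of $L$, and it would contain the origin. This is impossible, since $L^+$ is the next record. Thus $L_s^*=L$, and the uniqueness in Proposition 1 gives $R(s)=R(0)$.

Conversely, let $s\in R(0)$. By Proposition 1 at $s$, the radius $r'$ of $L_s^*$ lies in $[r/16,16r]$. Its depth is at most $\lambda(r')$, by Lemma 2. So it is central as seen from the origin, and its span and the span of $L$ both contain $r'$. Hence $L_s^*=L$ and $s\in S$. This proves the claim.

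By (14), the expected number of pixels of $B(4r)$ for which $G_s$ fails is $\tilde O(r^2/n)$. This includes the pixels within $r/n$ of $\partial L$.

For distinct $s,s'\in L$, the events $s\in S$ and $s'\in S$ are independent given the relevant leaves that contain both pixels. Such a leaf exists with probability at most $t\log(2r/|s-s'|)$, and this bounds the covariance. Thus $\operatorname{Var}|S|=\tilde O(r^4/n)$.

By the Markov and Chebyshev inequalities, outside an event of $P_L$-probability $\tilde O(n^{-1/2})$, the equality $L_0^*=L$ implies

$$|R(0)|=\pi r^2\phi(t\log r)+O(r^2n^{-1/4})=(1+o(1))\,\pi r^2\phi(t\log r). \tag{18}$$

The last step uses (2), which gives $\phi(t\log r)\ge1/(C\log n)$.

*Step 3 (integration).* Put $\sigma=\log(N/\sqrt a)\sim un$. Uniformly on $\mathcal L$, we have $t\log(r/\sqrt a)\to0$. By (2), we may therefore replace $\log r$ by $n-\sigma$ in the exponential and in $\phi$, at the cost of a factor $1+o(1)$.

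On $\mathcal L$, the intensity of $(r,t)$ is $p\,r^{-1}dr\,dt$. For each $t$, the constraint on the area (18) selects a subinterval of $\mathcal I$ of logarithmic length $\frac12\log\kappa+o(1)$. Hence, (16) equals

$$(1+o(1))\,\frac{pq\log\kappa}{2}\int_0^{\lambda(\rho)}e^{-\sigma t}\phi(t(n-\sigma))\,dt+\tilde O(n^{-3/2}).$$

Since $\sigma\lambda(\rho)\to\infty$, (3) shows that the integral is asymptotic to $\sigma^{-1}(\sigma/n)^q\sim u^{-p}/n$. Dividing by $p$ proves (4).

For (5), split $[a,\kappa a)$ into a fixed number of intervals of equal ratio and apply (4) to each. Then let that number tend to infinity. ■

### B. Proof of Theorem 2

It suffices to treat $M\le\rho\le Ne^{-m_0-4}$. Indeed, (6) is trivial for bounded $N$. For $\rho<M$, the probability lies between its value at $M$ and 1. For bounded $m$, only an upper bound is asserted once $C$ is large, and it follows by monotonicity in $\rho$.

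Let $A$ be the event that $X_0=c$ and $R(0)\not\subset B(\rho)$. Let $A'$ be the event that $T(\rho)$ and all smaller records have label $c$. Then

$$P(A')=p\,(m/n)^q.$$

By Proposition 1, the two events coincide on $G(\rho)$. It remains to bound $P((A\cup A')\setminus G(\rho))$.

Put $j'=j+\log(1000M)$, and let $H_j$ be the event that all records of level greater than $j'$ have label $c$. Let $F$ be the event that $\rho$ is not free, and put $j_0=\lfloor m\rfloor$. We claim that

$$(A\cup A')\setminus G(\rho)\subset F_0\cup(F\cap H_{j_0})\cup\bigcup_{j\ge j_0-3}(E_j\cap H_j). \tag{19}$$

This is clear for $A'$, which implies all these events $H_j$. So assume that $A$ holds, while $G(\rho)$ and $F_0$ fail. If some $E_j$ with $j\ge j_0-3$ occurs, take the largest such $j$ and put $\rho'=\rho_{j+4}\le\rho$. Otherwise, $F$ occurs, and we put $j=j_0$ and $\rho'=\rho$. We must show that $H_j$ holds. It is vacuous if $\rho'<M$, so assume $\rho'\ge M$. All radii in $[1,10\rho']$ are regular.

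If $\rho'$ is free, Proposition 1 shows that all records of radius less than $\rho'$ have label $c$. If $\rho'$ lies in the span $[\alpha,\beta]$ of a leaf $L$, apply Proposition 1 at a free radius just below $\alpha$. The records below that radius have label $c$, and so does the next one. Only $L$ can be a record with radius in $[\alpha,\rho']$, so the same conclusion holds. This proves (19).

We next show that

$$P(E_j\cap H_j)\le C\lambda_j^2\,(j/n)^q. \tag{20}$$

For $j'\ge n/2$, this follows from (10). Otherwise, condition on all leaves except those that contain the origin and have level greater than $j'$. This determines $E_j$. It also determines the depth $\tau$ of $T(Ne^{-j'})$, which is exponential with rate $j'$. By (2), the conditional probability of $H_j$ is

$$\phi(\tau(n-j'))\le C(n\tau)^{-q}.$$

Since $q<1$, we have $E[\tau^{-q}]\le Cj^q$. We treat the three parts of $E_j$ separately.

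Conditioning on (a) removes part of the intensity, and so increases $\tau$ stochastically. Hence $E[\tau^{-q};\text{(a)}]\le Cj^{q-3}$. Event (c) depends only on obstacles, which do not contain the origin. Hence $E[\tau^{-q};\text{(c)}]\le C\lambda_j^2j^q$. For (b), the Mecke formula, (8), and $\lambda_j\ge1/j$ give

$$E[\tau^{-q};\text{(b)}]\le\int_{\mathcal C_j}\int_{\mathcal C_j}\big(Cj^q+t_1^{-q}+t_2^{-q}\big)\,d\Pi\,d\Pi\le C\lambda_j^2j^q.$$

This proves (20). The same argument with a single leaf gives $P(F\cap H_{j_0})\le C\lambda_{j_0}(m/n)^q$.

Since $p>0$, we have

$$\sum_{j\ge j_0-3}\lambda_j^2\Big(\frac jn\Big)^q\le C\,\frac{\log^2m}{m}\Big(\frac mn\Big)^q,\qquad P(F_0)\le C\,\frac{\log n}{n}\le C\,\frac{\log m}{m}\Big(\frac mn\Big)^q.$$

Together with (19), this yields (6). ■

### C. Proof of Theorem 3

With equiprobable labels, the records are roots independently, each with probability $\theta$. So the levels of the roots form the stated Poisson process. For $M\le\rho\le Ne^{-m_0-4}$, the remaining claims are Proposition 1 and (11). For bounded $m$, the probability bound is trivial. For $\rho<M$ and large $m$, use $G(M)$, on which there is no root of radius less than $M$ and no enclosing region inside $B(M)$. ■
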